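# Beyond the Average Delay: Sharp Rates for All-Client Asynchronous Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Asynchronous Federated Learning (AFL), $n$ clients with arbitrarily different non-convex objectives report stochastic gradients at different speeds. Suppose that client $i$ reports at least once every $\tau_i$ iterations, where $\tau_1\ge\dots\ge\tau_n$. The best known guarantees pay for the maximum delay in their deterministic term and for the average delay in their stochastic term. We show that if every local objective is smooth, both costs can be reduced, each by a factor of up to order $n$. Our algorithm, **MACE** (Multi-timescale All-Client Extrapolation), replaces the average delay by

$$\tau_{\rm noise}=\frac1{n^2}\Big(\sum_{i=1}^n i^{1/3}\tau_i^{2/3}\Big)^{3/2}.$$

We prove that this quantity is optimal among zero-respecting algorithms, for every delay profile. Our upper and lower bounds agree up to an absolute constant at high accuracy, and up to $O(\sqrt{1+\log n})$ in general. We also show that the rate stated by Chang et al. (2025) for their algorithm ACE cannot hold, and we prove a valid rate for ACE that is free of the maximum delay.

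## 1 Introduction

Federated learning minimizes an average of objectives held by different clients. It must cope with **client heterogeneity**, since these objectives may be unrelated, and with **stragglers**, since some clients are much slower than others. A server that waits for everyone runs at the speed of the slowest client. A server that applies each gradient once, on arrival, favors the fast clients.

**All-client aggregation** avoids this choice by caching one gradient per client and stepping along the average of the cache. Chang et al. (2025) study this rule under the name ACE. For $L$-smooth local objectives, noise variance $\sigma^2$ and initial gap $\Delta$, their Theorem 1 states that

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w^t)\|^2\lesssim\frac{\Delta+L\sigma^2}{\sqrt{nT}}+\frac{L^2\tau_{\max}\sigma^2}{T},\tag{1}$$

with a step size of at most $1/(2L\tau_{\max})$. Two issues motivate our work.

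- **Noise Reuse:** A cached gradient carries the same sampling error through many iterations. The proof of (1) treats these errors as uncorrelated, and (1) is false as stated (Section 4).
- **A Single Time Scale:** Under the same assumptions, the best valid bound we know on the time needed to reach $\mathbb E\|\nabla F\|^2\le\varepsilon$ is
$$O\Big(\frac{L\Delta}{\varepsilon}\Big(\tau_{\max}+\frac{\sigma^2}{n\varepsilon}\tau_{\rm avg}\Big)\Big)\tag{2}$$
(Tyurin and Richtárik, 2023; Maranjyan and Richtárik, 2025). The methods attaining it use rounds common to all clients. However, one client's share $F_i/n$ of the objective is $(L/n)$-smooth, so a straggler's gradients remain useful for much longer.

Our contributions address both issues.

- **A Valid Rate for ACE (Theorem 1).** Unmodified ACE converges at the rate $\sqrt{L\Delta\sigma^2\tau_{\rm avg}/(nT)}+L\Delta\tau_{\rm avg}/T$. This already improves the first term of (2).
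- **A Faster Algorithm (Section 3 and Theorem 2).** MACE gives each client its own time scale and improves both terms of (2). It needs no bound on heterogeneity.
- **A Matching Lower Bound (Theorem 3).** A new multi-scale hard instance shows that the leading term of Theorem 2 is optimal among zero-respecting algorithms for every $(\tau_1,\dots,\tau_n)$.

Together, these results identify the complexity at small $\varepsilon$ as $\Theta\big(L\Delta\sigma^2\tau_{\rm noise}/(n\varepsilon^2)\big)$.

## 2 Related Work

**Asynchronous FL and its Limits.** Analyses of asynchronous SGD and its buffered variants on heterogeneous data usually bound the dissimilarity between clients (Mishchenko et al., 2022; Koloskova et al., 2022; Nguyen et al., 2022). Without such a bound, Tyurin and Richtárik (2023) proved that (2) is optimal when only the *global* objective is $L$-smooth. That class allows local objectives with much larger smoothness constants, so their result does not conflict with ours. Tyurin (2026) showed that the average delay is unavoidable for strongly convex problems, even when the local objectives are smooth and similar. In our setting, that obstruction produces only an additive $1/\varepsilon$ term.

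**Mitigation Strategies.** First, cached aggregation goes back to Blatt et al. (2007). MIFA (Gu et al., 2021) has an average delay in its leading term, but assumes Lipschitz Hessians, bounded noise and bounded heterogeneity. DuDe-ASGD (Wang et al., 2024) uses the same update as ACE. Its authors point out the dependence between iterates and cached noise, and they obtain the leading term $\sqrt{L\Delta\sigma^2\tau_{\max}/(nT)}$.

Second, Malenia SGD (Tyurin and Richtárik, 2023) and Ringleader ASGD (Maranjyan and Richtárik, 2025) average each client's gradients over a common round. These are the closest earlier results. They attain (2) under weaker smoothness conditions than ours, and we claim no improvement under those conditions.

Third, Rescaled ASGD (Mahran et al., 2026) attains the leading term of (2) without a cache, assuming bounded heterogeneity.

**Origins of the Tools.** Theorem 1 uses a damped form of virtual iterates (Mania et al., 2017), related to the restarted form that Koloskova et al. (2023) use for correlated noise. The ingredients of MACE have precedents in other settings: client-specific update rates (Zhang and Jaillet, 2025), extrapolation from past gradients (Popov, 1980), and gradients taken at random points of the trajectory (Cutkosky et al., 2023). Its delay analysis is an almost-orthogonality argument of the kind used in harmonic analysis (Stein, 1993). The lower bound builds on the zero-chains of Carmon et al. (2020) and the Bernoulli oracles of Arjevani et al. (2023).

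## 3 Preliminaries and Analytical Framework

### 3.1 Problem Setting and Notations

The objective is $F=\frac1n\sum_{i=1}^nF_i$ on $\mathbb R^d$. A *job* consists of the server sending a query point $w$ to client $i$, which later reports $\nabla f_i(w;\xi)$ for a fresh independent sample $\xi$. Each client runs one job at a time and cannot be interrupted.

Every client receives a job just before the first iteration. In each iteration, the server collects the reports that arrive, updates its model, and sends a new query to each client that reported. We allow any number of reports per iteration, including none. An iteration can therefore be one arrival, as in Chang et al. (2025), or one clock tick, as in (2).

We write $X\lesssim Y$ if $X$ is at most an absolute constant times $Y$. For a random sequence $x=(x^t)$, put
$$\|x\|_T^2=\frac1T\sum_{t=0}^{T-1}\mathbb E\|x^t\|^2.$$

### 3.2 Assumptions

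**Assumption 1 (Lower Boundedness).** $F(w^0)-\inf F\le\Delta$.

**Assumption 2 ($L$-Smoothness).** Every $\nabla F_i$ is $L$-Lipschitz.

**Assumption 3 (Unbiased Stochastic Gradients).** $\mathbb E_\xi\nabla f_i(w;\xi)=\nabla F_i(w)$ for all $i,w$.

**Assumption 4 (Bounded Sampling Noise).** $\mathbb E_\xi\|\nabla f_i(w;\xi)-\nabla F_i(w)\|^2\le\sigma^2$ for all $i,w$.

**Assumption 5 (Client-wise Bounded Delay).** There are integers $\tau_1\ge\dots\ge\tau_n\ge1$ such that every $\tau_i$ consecutive iterations contain a report from client $i$. The arrival schedule is independent of the samples and of the server's randomness.

These are the assumptions of Chang et al. (2025), except that we record a delay bound for each client and make the independence of the schedule explicit. We condition on the schedule throughout.

Besides $\tau_{\max}=\tau_1$ and $\tau_{\rm avg}=\frac1n\sum_i\tau_i$, we use

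$$\tau_{\rm noise}=\frac1{n^2}\Big(\sum_i i^{1/3}\tau_i^{2/3}\Big)^{3/2},\qquad \tau_{\rm drift}=\frac1n\Big(\sum_i i\,\tau_i^2\Big)^{1/2},\qquad \tau_{\rm weak}=\frac1n\max_i\, i\,\tau_i.$$

Appendix D shows that

$$\frac{\tau_{\rm avg}}n\le\tau_{\rm noise}\le\tau_{\rm avg},\qquad \tau_{\rm drift}\le\min\big\{\tau_{\rm avg},\ \sqrt{1+\ln n}\;\tau_{\rm weak}\big\}.\tag{3}$$

### 3.3 Theoretical Motivation for MACE: An MSE Decomposition over Time

For any update $w^{t+1}=w^t-\eta u^t$, smoothness gives (Lemma a.1)

$$\|\nabla F(w)\|_T^2\le\frac{2\Delta}{\eta T}+\underbrace{\|u-\nabla F(w)\|_T^2}_{\rm MSE}-(1-L\eta)\|u\|_T^2.\tag{4}$$

Chang et al. split the error into noise (Term A), participation bias (Term B) and delay (Term C). Term B is absent here because each client has total weight $1/n$. Let $\bar u^t$ be $u^t$ with every report replaced by its conditional mean at the time its job was issued. Then

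$$u^t-\nabla F(w^t)=\underbrace{u^t-\bar u^t}_{A^t,\ \rm Noise}+\underbrace{\bar u^t-\nabla F(w^t)}_{C^t,\ \rm Delay}.$$

**Algorithm Design.** Averaging a client's reports over a longer window reduces Term A and increases Term C. We therefore choose a separate window for each client. We also extrapolate from past windows, so that the delay error caused by any change in a gradient sums to zero over time. The delay errors of clients with very different windows are then nearly orthogonal.

### 3.4 The Algorithms

**(1) ACE (Chang et al., 2025).** The cache is first filled with gradients at $w^0$, which takes at most $\tau_{\max}$ preliminary iterations. For $t\ge0$, the update $u^t$ is the average of the latest reports of all $n$ clients. A client that reports at iteration $t$ receives $w^{t+1}$.

**(2) MACE.** Fix integers $H_i\ge2\tau_i$. The *blocks* of client $i$ are $I_i^r=\{rH_i,\dots,(r+1)H_i-1\}$ for $r\in\mathbb Z$. Put
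$$b_i=\lfloor H_i/\tau_i\rfloor-1\ \ge\ \max\{1,H_i/(3\tau_i)\}.$$

> **Algorithm 1 (MACE)**
>
> 1. Start at iteration $-2\max_iH_i$. Set $w^t=w^0$ for all $t\le0$.
> 2. Whenever client $i$ needs a query during $I_i^{r+1}$, send it $w^s$, with $s$ drawn independently and uniformly from $I_i^r$.
> 3. Let $U_i^r$ be the average of the answers to the first $b_i$ of these queries.
> 4. For $t=0,\dots,T-1$, with $r_i=\lfloor t/H_i\rfloor$, set
> $$u^t=\frac1n\sum_{i=1}^n\big(3U_i^{r_i-2}-2U_i^{r_i-3}\big),\qquad w^{t+1}=w^t-\eta u^t.$$
> 5. Output one of $w^0,\dots,w^{T-1}$, chosen uniformly at random.

Block $I_i^{r+1}$ contains at least $b_i+1$ reports from client $i$. Hence $U_i^r$ is complete before $I_i^{r+2}$ begins, and step 4 never waits.

## 4 Theoretical Comparison of AFL Algorithms

The errors of MACE are governed by

$$\nu=\frac{\sigma^2}{n^2}\sum_i\frac{\tau_i}{H_i},\qquad \Lambda=\frac1n\Big(\sum_i iH_i^2\Big)^{1/2}.$$

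**Term A: Sampling Noise Analysis.** Appendix A.2 proves that
$$\|A\|_T^2\le39\nu+13L^2\eta^2\Lambda^2\|u\|_T^2.\tag{5}$$

**Term C: Delay Error Analysis.** The triangle inequality would give a bound in terms of the mean window $\frac1n\sum_iH_i$. Near-orthogonality gives instead (Appendix A.3)
$$\|C\|_T^2\le410L^2\eta^2\Lambda^2\|u\|_T^2.\tag{6}$$

**Comparative Insights.** By (4), the step size can be of order $1/(L\Lambda)$. Minimizing $\Lambda$ subject to $\nu\lesssim\varepsilon$ suggests $H_i\propto(\tau_i/i)^{1/3}$, which is where $\tau_{\rm noise}$ comes from. Table 1 compares the resulting guarantees.

*Table 1: Delay factors under Assumptions 1–5. Additive terms that do not involve $L\Delta$ are omitted.*

| Method | Factor of $L\Delta/\varepsilon$ | Factor of $L\Delta\sigma^2/(n\varepsilon^2)$ |
|---|---|---|
| DuDe-ASGD | $\tau_{\max}$ | $\tau_{\max}$ |
| Malenia SGD, Ringleader ASGD | $\tau_{\max}$ | $\tau_{\rm avg}$ |
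| ACE (Theorem 1) | $\tau_{\rm avg}$ | $\tau_{\rm avg}$ |
| **MACE (Theorem 2)** | $\tau_{\rm drift}$ | $\tau_{\rm noise}$ |
| **Lower bound (Theorem 3)** | $\tau_{\rm weak}$ | $\tau_{\rm noise}$ |

**Convergence Rates.** The next two theorems are proved in Appendix B.

**Theorem 1 (Convergence Rate of ACE).** *Under Assumptions 1–5, ACE with $0<\eta\le1/(4L\tau_{\rm avg})$ satisfies, for every $T\ge1$,*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w^t)\|^2\le\frac{4\Delta}{\eta T}+\frac{18L\eta\sigma^2\tau_{\rm avg}}n.$$
*For a suitable $\eta$, the right side is at most $22\sqrt{L\Delta\sigma^2\tau_{\rm avg}/(nT)}+16L\Delta\tau_{\rm avg}/T$.*

**Theorem 2 (Convergence Rate of MACE).** *Let Assumptions 1–5 hold and let $\varepsilon>0$. Put $\Sigma=\sum_ii^{1/3}\tau_i^{2/3}$ and $\kappa=312\sigma^2/(n^2\varepsilon)$. Run MACE with*
$$H_i=2\tau_i+\Big\lfloor\kappa\min\big\{\Sigma\,(\tau_i/i)^{1/3},\ n\tau_{\rm avg}\big\}\Big\rfloor,\qquad\eta=\frac1{30L\Lambda},\qquad T=\Big\lceil\frac{120L\Delta\Lambda}\varepsilon\Big\rceil.$$
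*Then $\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w^t)\|^2\le\varepsilon$. The total number of iterations, including those before $t=0$, is*
$$O\left(\frac{L\Delta}\varepsilon\Big(\tau_{\rm drift}+\frac{\sigma^2}{n\varepsilon}\tau_{\rm noise}\Big)+\tau_{\max}+\frac{\sigma^2}{n\varepsilon}\tau_{\rm avg}\right).\tag{7}$$

**Optimality.** Call a coordinate *revealed* once it is nonzero in some report that has arrived. A possibly randomized algorithm is *zero-respecting* if it starts at $0$ and its queries and output are supported on revealed coordinates. All methods in Table 1 are zero-respecting when started at $0$.

**Theorem 3 (Lower Bound).** *There is an absolute constant $c>0$ with the following property. Fix integers $\tau_1\ge\dots\ge\tau_n\ge1$, and let every job of client $i$ take exactly $\tau_i$ iterations. For all $L,\Delta>0$, $\sigma\ge0$ and $0<\varepsilon\le cL\Delta$, there is an instance satisfying Assumptions 1–4 on which any zero-respecting algorithm whose output $\hat w$ after $T$ iterations has $\mathbb E\|\nabla F(\hat w)\|^2\le\varepsilon$ must have*
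$$T\ge c\left(\frac{L\Delta}\varepsilon\Big(\tau_{\rm weak}+\frac{\sigma^2}{n\varepsilon}\tau_{\rm noise}\Big)+\tau_{\max}+\frac{\sigma^2}{n\varepsilon}\tau_{\rm avg}\right).\tag{8}$$

The proof is in Appendix C. Three of the four terms in (7) and (8) coincide, and the remaining pair differs by at most $\sqrt{1+\ln n}$. If $\varepsilon\le\sigma^2/n^2$, the full bounds agree up to an absolute constant (Appendix D).

**Why (1) Cannot Hold.** Take $L=\Delta=\sigma=1$, and let $n$ identical clients report cyclically, one per iteration. ACE uses at most $n+T$ stochastic gradients, so a single client with unit delay can simulate it. Apply Theorem 3 to that single client. For all large $T\ge n$, it gives an instance on which $\|\nabla F(w)\|_T^2\gtrsim T^{-1/2}$ for every step size. For $T\ge n^3$, however, (1) asserts a bound of $O((nT)^{-1/2})$. These statements are incompatible for large $n$.

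The faulty step is the lemma on cross-iteration independence in Appendix B.1 of Chang et al. When a cache entry is not refreshed, its errors in consecutive iterations are equal, so they are not orthogonal.

## 5 Results on Explicit Delay Profiles

Table 2 evaluates the delay factors on four profiles. The entries follow directly from the definitions.

*Table 2: Delay factors, up to absolute constants.*

| Profile | $\tau_{\max}$ | $\tau_{\rm avg}$ | $\tau_{\rm drift}$ | $\tau_{\rm weak}$ | $\tau_{\rm noise}$ |
|---|---|---|---|---|---|
| $\tau_i=1$ | $1$ | $1$ | $1$ | $1$ | $1$ |
| $\tau_1=n^2$, all others $1$ | $n^2$ | $n$ | $n$ | $n$ | $1$ |
| $\tau_i=\lceil n/i\rceil$ | $n$ | $\log n$ | $\sqrt{\log n}$ | $1$ | $1$ |
| $\tau_i=\lceil (n/i)^2\rceil$ | $n^2$ | $n$ | $n$ | $n$ | $\log^{3/2}n$ |

In the second row, MACE improves both terms of (2) by a factor of order $n$. Its leading term has the same order as if the straggler were as fast as the other clients. The last row shows that the logarithmic factor in $\tau_{\rm noise}$ is a property of the problem, since Theorem 3 matches it.

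## 6 Conclusion

When every local objective is smooth, the high-accuracy cost of AFL is determined by $\tau_{\rm noise}$, which can be $n$ times smaller than the average delay. MACE attains this cost under arbitrary heterogeneity.

Some limitations remain. MACE needs the delay bounds $\tau_i$ and stores up to $2\max_iH_i$ past iterates. The lower bound is proved for zero-respecting algorithms. We have not closed the $\sqrt{1+\ln n}$ gap in the deterministic term.

## Appendix A: Proofs for the Error Terms

### A.1 Useful Lemmas

Gradients grow at most linearly, so all iterates of ACE and MACE have finite second moments, by induction.

**Lemma a.1 (Descent).** *If $v^0=w^0$ and $v^{t+1}=v^t-\eta d^t$, then*
$$\|\nabla F(v)\|_T^2\le\frac{2\Delta}{\eta T}+\|d-\nabla F(v)\|_T^2-(1-L\eta)\|d\|_T^2.$$

*Proof.* Smoothness and the identity $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ give
$$F(v^{t+1})\le F(v^t)-\frac\eta2\Big(\|\nabla F(v^t)\|^2+(1-L\eta)\|d^t\|^2-\|d^t-\nabla F(v^t)\|^2\Big).$$
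Take expectations and sum over $t$. ∎

Order the jobs by the time they are issued, breaking ties by client index. The *error* $e_J$ of job $J$ is its report minus the conditional mean of that report given all the randomness of earlier jobs.

**Lemma a.2 (Orthogonality across Jobs).** *If $J\ne J'$, then $\mathbb E\langle e_J,e_{J'}\rangle=0$.*

*Proof.* In this order, the errors form a martingale difference sequence. ∎

### A.2 Sampling Noise (Term A)

In A.2 and A.3, set $u^t=0$ for $t\notin\{0,\dots,T-1\}$, and extend $w^t$ to all $t\in\mathbb Z$ accordingly.

*Proof of (5).* When a job contributing to $U_i^r$ is issued, the iterates in $I_i^r$ are determined by earlier jobs. Its report therefore has conditional mean
$$\bar U_i^r=\frac1{H_i}\sum_{s\in I_i^r}\nabla F_i(w^s).$$
Its conditional variance is at most
$$\sigma^2+\frac1{H_i}\sum_{s\in I_i^r}\|\nabla F_i(w^s)-\nabla F_i(w^{rH_i})\|^2\le\sigma^2+L^2\eta^2H_i\sum_{s\in I_i^r}\|u^s\|^2.$$
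By Lemma a.2 and the lower bounds on $b_i$,
$$V_i^r:=\mathbb E\|U_i^r-\bar U_i^r\|^2\le\frac{3\sigma^2\tau_i}{H_i}+L^2\eta^2H_i\sum_{s\in I_i^r}\mathbb E\|u^s\|^2.$$
Different pairs $(i,r)$ use disjoint sets of jobs, so
$$\mathbb E\|A^t\|^2=\frac1{n^2}\sum_i\big(9V_i^{r_i-2}+4V_i^{r_i-3}\big).$$
Each value of $r_i$ occurs for at most $H_i$ values of $t$. Averaging over $t$ and using $\sum_iH_i^2\le n^2\Lambda^2$ gives (5). ∎

### A.3 Delay Error (Term C)

*Proof of (6).* The argument holds for every realization. Write $C^t=\frac1n\sum_iC_i^t$, where, for all $t\in\mathbb Z$,
$$C_i^t=3\bar U_i^{r_i-2}-2\bar U_i^{r_i-3}-\nabla F_i(w^t).$$

**Step 1: A kernel with zero sum.** Let $D_i^s=\nabla F_i(w^{s+1})-\nabla F_i(w^s)$. Then $\|D_i^s\|\le L\eta\|u^s\|$ and
$$\nabla F_i(w^t)=\nabla F_i(w^0)+\sum_s\mathbf 1[t>s]\,D_i^s.$$
The sequence $C_i$ is linear in the sequence $\nabla F_i(w^t)$, and it vanishes when that sequence is constant. Hence $C_i^t=\sum_sk_{H_i}(t,s)D_i^s$, where $k_H(\cdot,s)$ is the response to the unit step $\mathbf 1[t>s]$ with block length $H$.

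Let $s$ lie in block $r$, and let $\alpha\in[0,1)$ be the fraction of that block strictly after $s$. The block means of the step are $0$ before block $r$, $\alpha$ on it, and $1$ afterwards. Therefore
$$k_H(t,s)=\begin{cases}-1,&s<t<(r+2)H,\\ 3\alpha-1,&t\text{ in block }r+2,\\ 2-2\alpha,&t\text{ in block }r+3,\\ 0,&\text{otherwise.}\end{cases}$$
The first range contains $(1+\alpha)H$ integers. It follows that
$$\sum_tk_H(t,s)=0,\qquad\sum_t|k_H(t,s)|\le4H,\qquad|k_H(t,s)|\le2.$$
Moreover, $k_H(\cdot,s)$ is supported in $(s,s+4H)$ and has at most four jumps.

**Step 2: Two time scales.** For $H\le H'$, put $M(s,s')=\sum_tk_H(t,s)k_{H'}(t,s')$. Then $|M(s,s')|\le8H$.

For fixed $s$, the two supports meet for at most $8H'$ values of $s'$. By the zero-sum property, $M(s,s')=0$ unless $k_{H'}(\cdot,s')$ jumps inside $(s,s+4H)$. For fixed $s'$, this leaves at most $16H$ values of $s$.

The absolute row sums of $M$ are thus at most $64HH'$, and its absolute column sums are at most $128H^2$. By Cauchy–Schwarz, for $H=\min\{H_i,H_j\}$ and $H'=\max\{H_i,H_j\}$,
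$$\Big|\sum_t\langle C_i^t,C_j^t\rangle\Big|\le L^2\eta^2\sum_{s,s'}|M(s,s')|\,\|u^s\|\|u^{s'}\|\le91\,H^{3/2}H'^{1/2}L^2\eta^2\sum_s\|u^s\|^2.$$

**Step 3: Summing over clients.** For $i\le j$, the weighted AM–GM inequality gives
$$H^{3/2}H'^{1/2}\le H_i^{1/2}H_j^{3/2}\le\tfrac14(i/j)^{3/2}H_i^2+\tfrac34(j/i)^{1/2}H_j^2.$$
We have $\sum_{j\ge i}(i/j)^{3/2}\le3i$ and $\sum_{i\le j}(j/i)^{1/2}\le2j$. The sum of $H^{3/2}H'^{1/2}$ over all ordered pairs $(i,j)$ is therefore at most $\frac92\sum_iiH_i^2=\frac92n^2\Lambda^2$. Hence
$$\sum_{t\in\mathbb Z}\|C^t\|^2\le410L^2\eta^2\Lambda^2\sum_s\|u^s\|^2,$$
which implies (6). ∎

## Appendix B: Convergence Rates

### B.1 Proof of Theorem 1

By Assumption 5, a report of client $i$ stays in the cache for at most $\tau_i$ iterations. The entry used at iteration $t$ was computed at $w^{t-\tau_i^t}$, where $\tau_i^t$ depends only on the schedule and $0\le\tau_i^t\le\min\{t,2\tau_i\}$. Thus $\bar u^t=\frac1n\sum_i\nabla F_i(w^{t-\tau_i^t})$.

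**Accumulated noise.** Define $m^0=0$ and $m^{t+1}=(1-L\eta)m^t+\eta A^t$. Collecting terms by job gives
$$m^t=\frac\eta n\sum_Jc_Je_J,\qquad c_J=\sum_{0\le s<t:\ J\text{ cached at }s}(1-L\eta)^{t-1-s}.$$
For the jobs of client $i$, each $c_J$ is at most $\tau_i$, and their sum is at most $1/(L\eta)$. Lemma a.2 yields
$$L^2\,\mathbb E\|m^t\|^2\le\frac{L^2\eta^2\sigma^2}{n^2}\sum_i\frac{\tau_i}{L\eta}=\frac{L\eta\sigma^2\tau_{\rm avg}}n=:\rho^2.$$

**Virtual iterates.** Let $v^t=w^t+m^t$. Then $v^{t+1}=v^t-\eta d^t$ with $d^t=\bar u^t+Lm^t$. Setting $d^s=0$ for $s<0$, smoothness gives
$$\|d^t-\nabla F(v^t)\|\le L\|m^t\|+\frac Ln\sum_i\Big(\|m^{t-\tau_i^t}\|+\eta\sum_{k=1}^{2\tau_i}\|d^{t-k}\|\Big).$$
By Minkowski's inequality,
$$\|d-\nabla F(v)\|_T\le2\rho+2L\eta\tau_{\rm avg}\|d\|_T\le2\rho+\tfrac12\|d\|_T.$$
The square of the right side is at most $8\rho^2+\frac12\|d\|_T^2$. Since $L\eta\le\frac14$, Lemma a.1 gives $\|\nabla F(v)\|_T^2\le2\Delta/(\eta T)+8\rho^2$. Finally,
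$$\|\nabla F(w)\|_T^2\le2\|\nabla F(v)\|_T^2+2\rho^2\le\frac{4\Delta}{\eta T}+18\rho^2.$$
For the second claim, take $\eta=\min\big\{1/(4L\tau_{\rm avg}),\ \sqrt{n\Delta/(L\sigma^2\tau_{\rm avg}T)}\big\}$. ∎

### B.2 Proof of Theorem 2

By (5), (6) and the choice of $\eta$,
$$\|u-\nabla F(w)\|_T^2\le78\nu+846L^2\eta^2\Lambda^2\|u\|_T^2=78\nu+0.94\|u\|_T^2.$$
Since $H_i\ge2$, we have $\Lambda\ge1$ and $1-L\eta\ge29/30>0.94$. Thus (4) gives
$$\|\nabla F(w)\|_T^2\le\frac{60L\Delta\Lambda}T+78\nu\le\frac\varepsilon2+78\nu.$$

If $\sigma=0$, then $\nu=0$. Otherwise, $H_i\ge\kappa\min\{\Sigma(\tau_i/i)^{1/3},n\tau_{\rm avg}\}$ implies
$$\sum_i\frac{\tau_i}{H_i}\le\frac1\kappa\sum_i\Big(\frac{i^{1/3}\tau_i^{2/3}}\Sigma+\frac{\tau_i}{n\tau_{\rm avg}}\Big)=\frac2\kappa.$$
Hence $78\nu\le\varepsilon/2$, which proves the accuracy claim.

The triangle inequality for the weighted norm defining $\Lambda$ gives
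$$\Lambda\le2\tau_{\rm drift}+\frac{\kappa\Sigma^{3/2}}n=2\tau_{\rm drift}+\frac{312\sigma^2}{n\varepsilon}\tau_{\rm noise}.$$
The number of iterations before $t=0$ is $2\max_iH_i\le4\tau_{\max}+624\sigma^2\tau_{\rm avg}/(n\varepsilon)$. Adding $T$ gives (7). ∎

## Appendix C: The Lower Bound

The hard function has a *clock* $z$, a *chain* $y_1,\dots,y_N$, and *keys* $x_{g,r}$. A link of the chain can be revealed only after enough of its keys have been revealed. Each group $g$ of clients holds its own keys and changes key once every $\delta_g$ links.

### C.1 A Multi-Scale Chain

Fix a nondecreasing $C^\infty$ function $\theta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put
$$\psi(z)=\theta(z+1)-\theta(z),\qquad\beta(z)=\theta(z+2)-\theta(z-1).$$
Both take values in $[0,1]$. The function $\psi$ vanishes outside $(-1,1)$, has integral $1$, and satisfies $\sum_{j\in\mathbb Z}\psi(z-j)=1$. The function $\beta$ equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$.

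The parameters are an integer $N\ge1$, finitely many weights $a_g>0$ with $\sum_ga_g^2=1$, and scales $\delta_g\ge2$. The variables are $z\in\mathbb R$, $y\in\mathbb R^N$ and $x=(x_g)_g$, where $x_g=(x_{g,0},\dots,x_{g,N})$.

Let $r_g(l)$ be an integer nearest to $l/\delta_g$. Let $o_l=\theta(y_l)$ for $1\le l\le N$, with $o_l=1$ for $l\le0$ and $o_l=0$ for $l>N$. Define

$$\begin{aligned}
q_l&=\sum_ga_g^2\,\theta\big(2x_{g,r_g(l)}/a_g\big),\\
P&=\int_0^z\Big(1-2\sum_{j\in\mathbb Z}\psi(\zeta-j)\,o_j\Big)d\zeta,\\
W&=-\sum_{l=1}^N\beta(z-l)\,\theta(4q_l-1)\,(o_{l-1}+o_l+o_{l+1})\,(2+\arctan y_l),\\
h_g&=-a_g\delta_g\sum_{r=0}^N\beta(z/\delta_g-r)\arctan(x_{g,r}/\delta_g).
\end{aligned}$$

There is an absolute constant $K\ge1$ such that, in Euclidean and operator norms,

$$\begin{gathered}
\|\nabla^2P\|,\ |W|,\ \|\nabla W\|,\ \|\nabla^2W\|\le K,\qquad\|\nabla h_g\|\le Ka_g,\qquad\|\nabla^2h_g\|\le Ka_g/\delta_g,\\
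|h_g|\le2a_g\|x_g\|,\qquad|\partial_zh_g|\le Ka_g\|x_g\|,\qquad\|\nabla_xh_g\|\le2a_g.
\end{gathered}\tag{a.1}$$

These bounds are verified as follows.

- The Hessian of $P$ has bounded entries, a diagonal $y$-block, and at most three nonzero entries in its $z$-row.
- We have $\|\nabla q_l\|\le2\|\theta'\|_\infty$ because $\sum_ga_g^2=1$. The Hessian of $q_l$ is diagonal, with entries of size at most $4\|\theta''\|_\infty$. So each summand of $W$ is a product of four factors with bounded values, gradients and Hessians.
- At any point, all but at most four summands of $W$, and of $h_g$, vanish together with their derivatives.
- The bounds on $h_g$ then follow from the chain rule, $|\arctan s|\le\min\{|s|,2\}$, and $0<\arctan'\le1$.

Set $\mu=1/(20K)$, $\gamma=\mu/10$ and $\ell=11K^2$. Define
$$h_*=8KP+\mu W+\frac12\|x\|^2+\frac12\sum_l\min\{y_l,0\}^2,\qquad G=h_*+\sum_gh_g.$$
By (a.1), the sum of $h_*$ and any $K$-smooth function is $\ell$-smooth.

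**Lemma a.3 (Initial Gap).** $G(0)-\inf G\le19KN$.

*Proof.* We have $G(0)=0$. The integrand of $P$ lies in $[-1,1]$. It equals $-1$ for $\zeta\le0$ and $1$ for $\zeta\ge N+1$. Hence $P\ge-(N+1)$. Also $\mu W\ge-1$ and
$$\tfrac12\|x\|^2+\sum_gh_g\ge\tfrac12\|x\|^2-2\|x\|\ge-2.$$
So $G\ge-8K(N+1)-3\ge-19KN$. ∎

**Lemma a.4 (Large Gradient).** *If $y_N=0$, then $\|\nabla G\|>\gamma$.*

*Proof.* Suppose that $y_N=0$ and $\|\nabla G\|\le\gamma$. Put
$$e=x+\nabla_x\sum_gh_g=\nabla_xG-\mu\nabla_xW.$$
Then $\|e\|\le\gamma+\mu K\le1/10$. The vectors $\nabla_xh_g$ have disjoint supports, so their sum has norm at most $2$. Hence $\|x\|\le3$.

*The clock is at an unfinished link.* By (a.1),
$$|\partial_zP|\le\frac{\gamma+\mu K+3K}{8K}<\frac12.$$
With $j=\lfloor z\rfloor$, this says that a convex combination of $o_j$ and $o_{j+1}$ lies in $(1/4,3/4)$. One of these two values exceeds $1/4$, which forces $j\le N-1$. Choose $l\in\{j,j+1\}$ with $o_l<3/4$. Then
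$$1\le l\le N,\qquad|z-l|\le1,\qquad y_l<1,\qquad o_{l-1}+o_l+o_{l+1}>\tfrac14.$$

*The keys of this link are active.* Fix $g$ and let $r=r_g(l)$. Since $|z/\delta_g-r|\le1/\delta_g+1/2\le1$,
$$e_{g,r}=x_{g,r}-\frac{a_g}{1+(x_{g,r}/\delta_g)^2}.$$
If $x_{g,r}\le-a_g/2$, then $e_{g,r}\le-a_g/2$. If $|x_{g,r}|<a_g/2$, then $e_{g,r}\le a_g/2-16a_g/17\le-a_g/3$. The sum of $a_g^2$ over those $g$ with $x_{g,r_g(l)}<a_g/2$ is therefore at most $9\|e\|^2<1/2$. Thus $q_l\ge1/2$ and $\theta(4q_l-1)=1$.

*The link has a large partial derivative.* The following functions are all nonincreasing in $y_l$: $P$, each summand of $W$ taken with its minus sign, and $\frac12\min\{y_l,0\}^2$. If $y_l\le-1$, the last of these gives $\partial_{y_l}G\le-1$. If $|y_l|<1$, the $l$-th summand of $W$ gives $\partial_{y_l}G\le-\mu\cdot\frac14\cdot\frac12<-\gamma$. Both cases contradict $\|\nabla G\|\le\gamma$. ∎

**Lemma a.5 (Revealing Coordinates).** *Suppose that a zero-respecting algorithm receives only linear combinations of $\nabla h_*$ and the $\nabla h_g$ at its queries. Let $R_g$ be the number of revealed coordinates of $x_g$.*

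1. *Only a report involving $\nabla h_g$ can increase $R_g$, and it does so by at most four.*
2. *For $l\ge2$, the coordinate $y_l$ can first be revealed only by a job issued after $y_{l-1}$ was revealed.*
3. *If $y_N$ is revealed, then $\sum_ga_g^2\delta_gR_g>N/8$.*

*Proof.* An unrevealed coordinate is zero in every query issued so far, and $\theta'(0)=0$.

At $x_{g,r}=0$ we have $\partial_{x_{g,r}}h_*=0$. The vector $\nabla_xh_g$ has at most four nonzero entries, all in $x_g$. This proves claim 1.

At $y_l=0$,
$$\partial_{y_l}h_*=-\mu\,\beta(z-l)\,\theta(4q_l-1)\,(o_{l-1}+o_{l+1}).$$
So for $l\ge2$, revealing $y_l$ requires a query in which a neighbor of $y_l$ is nonzero. By induction, the revealed coordinates of $y$ always form an initial segment, so that neighbor is $y_{l-1}$. This proves claim 2.

The same formula requires $q_l>1/4$ at that query. If $y_N$ is revealed, it follows that for every $l\in\{1,\dots,N\}$,
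$$\sum_ga_g^2\,\mathbf 1[x_{g,r_g(l)}\text{ is revealed}]>\tfrac14.$$
Each $r$ equals $r_g(l)$ for at most $\delta_g+1\le2\delta_g$ values of $l$. Summing over $l$ proves claim 3. ∎

### C.2 Proof of Theorem 3

It suffices to treat each of the four terms of (8) separately, and then to use the instance for the largest term. The terms containing $\sigma$ need no proof when $\sigma=0$. Note that client $i$ reports at most $T/\tau_i$ times in $T$ iterations.

Put $\lambda^2=2\varepsilon/\gamma^2$. For $L'>0$ and a function $\phi$, define
$$(\mathcal S_{L'}\phi)(w)=\frac{\ell\lambda^2}{L'}\,\phi\Big(\frac{L'w}{\ell\lambda}\Big),\qquad N(L')=\Big\lfloor\frac{L'\Delta}{19K\ell\lambda^2}\Big\rfloor.$$
This scaling multiplies gradients by $\lambda$, preserves their supports, and turns $\ell$-smooth functions into $L'$-smooth ones. Suppose that $N=N(L')\ge1$ and $F=\mathcal S_{L'}G$. By Lemma a.3, $F$ satisfies Assumption 1. By Lemma a.4,
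$$\|\nabla F(\hat w)\|^2>2\varepsilon\quad\text{unless }y_N\text{ has been revealed.}\tag{a.2}$$

**The term $L\Delta\sigma^2\tau_{\rm noise}/(n\varepsilon^2)$.** Take $N=N(L)$. For small enough $c$, we have $N\ge1$ and $N\gtrsim L\Delta/\varepsilon$.

For $0\le g\le\lfloor\log_2n\rfloor$, let $S_g=\{i:2^{g-1}<i\le2^g\}$ and $n_g=|S_g|\ge2^{g-1}$. Every client in $S_g$ has $\tau_i\ge\tau_{2^g}$. Choose
$$Q=\sum_g(n_g^2\tau_{2^g})^{2/3},\qquad a_g^2=\frac{(n_g^2\tau_{2^g})^{2/3}}Q,\qquad\delta_g=2+\frac{na_g}{n_g}.$$
Splitting the sum $\Sigma$ over the ranges $2^g\le i<2^{g+1}$ gives $\Sigma\le2^{5/3}Q\le4Q$. Hence
$$Q^{3/2}\ge n^2\tau_{\rm noise}/8.\tag{a.3}$$

A client $i\in S_g$ has the stochastic loss
$$f_i(\cdot\,;\xi)=\mathcal S_L\Big(h_*+\frac\xi{p_g}\frac n{n_g}h_g\Big),\qquad\xi\sim\mathrm{Bernoulli}(p_g),\qquad p_g=\min\Big\{1,\frac{K^2\lambda^2n^2a_g^2}{n_g^2\sigma^2}\Big\}.$$
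Each remaining client has the noiseless loss $\mathcal S_Lh_*$. The global objective is then $F=\mathcal S_LG$.

By (a.1) and the choice of $\delta_g$, the function $(n/n_g)h_g$ is $K$-smooth. So every $F_i$ is $L$-smooth. The variance of a report is at most $(K\lambda na_g/n_g)^2(1-p_g)/p_g\le\sigma^2$. Thus Assumptions 1–4 hold.

By Lemma a.5(1), after $T$ iterations,
$$\mathbb ER_g\le\frac{4p_gn_gT}{\tau_{2^g}}\le\frac{4K^2\lambda^2n^2T}{\sigma^2}\cdot\frac{a_g^2}{n_g\tau_{2^g}}.$$
Since $a_g^3=n_g^2\tau_{2^g}/Q^{3/2}$ and $\sum_gn_g\le n$,
$$\sum_g\frac{a_g^4\delta_g}{n_g\tau_{2^g}}=\frac1{Q^{3/2}}\sum_g\big(2a_gn_g+na_g^2\big)\le\frac{3n}{Q^{3/2}}.$$
Lemma a.5(3), Markov's inequality and (a.3) now give
$$\Pr[y_N\text{ is revealed}]\le\frac8N\sum_ga_g^2\delta_g\,\mathbb ER_g\le\frac{768K^2\lambda^2nT}{N\sigma^2\tau_{\rm noise}}.$$
By (a.2), accuracy $\varepsilon$ requires this probability to exceed $1/2$. Therefore
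$$T\gtrsim\frac{N\sigma^2\tau_{\rm noise}}{n\varepsilon}\gtrsim\frac{L\Delta\sigma^2\tau_{\rm noise}}{n\varepsilon^2}.$$

**The two additive terms.** We use quadratics of the form considered by Tyurin (2026). For $v\in\mathbb R^n$ with $\|v\|^2=4\varepsilon$, let
$$F_i(w)=\frac L2\|w\|^2-nv_iw_i.$$
The initial gap is $2\varepsilon/L\le\Delta$. Only client $i$ can reveal coordinate $i$, and
$$\|\nabla F(\hat w)\|^2\ge\sum_{i\text{ unrevealed}}v_i^2.$$
Taking $v=(2\sqrt\varepsilon,0,\dots,0)$ with exact gradients forces $T\ge\tau_{\max}$.

Next take $v_i^2=4\varepsilon\tau_i/(n\tau_{\rm avg})$. Multiply the linear term of client $i$ by $\xi/p_i$, where $\xi\sim\mathrm{Bernoulli}(p_i)$ and $p_i=\min\{1,n^2v_i^2/\sigma^2\}$. The variance is at most $\sigma^2$. Coordinate $i$ is revealed with probability at most
$$\frac{p_iT}{\tau_i}\le\frac{4n\varepsilon T}{\sigma^2\tau_{\rm avg}}.$$
If $T\le\sigma^2\tau_{\rm avg}/(8n\varepsilon)$, this is at most $1/2$ for every $i$. Then $\mathbb E\|\nabla F(\hat w)\|^2\ge2\varepsilon$.

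**The term $L\Delta\tau_{\rm weak}/\varepsilon$.** Choose $k$ with $\tau_{\rm weak}=k\tau_k/n$. Put $L'=kL/n$ and $N=N(L')$. If $N=0$, then $L\Delta\tau_{\rm weak}/\varepsilon\lesssim\tau_{\max}$, which is already covered.

Otherwise, build $G$ from a single group with weight $1$ and scale $2$, and let $F=\mathcal S_{L'}G$. Set $F_i=(n/k)F$ for $i\le k$ and $F_i=0$ for $i>k$, with exact gradients. Every $F_i$ is $L$-smooth.

By (a.2) and Lemma a.5(2), accuracy $\varepsilon$ requires $N$ successive jobs by clients $i\le k$. Each takes at least $\tau_k$ iterations. Hence $T\ge N\tau_k\gtrsim L\Delta\tau_{\rm weak}/\varepsilon$. ∎

## Appendix D: Rate Comparison

*Proof of (3).* Using $1\le i\le n$, the subadditivity of $s\mapsto s^{2/3}$, and Jensen's inequality,
$$\frac{\tau_{\rm avg}}n\le\frac1{n^2}\Big(\sum_i\tau_i^{2/3}\Big)^{3/2}\le\tau_{\rm noise}\le\Big(\frac1n\sum_i\tau_i^{2/3}\Big)^{3/2}\le\tau_{\rm avg}.$$
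Since the delays are sorted, $i\tau_i\le n\tau_{\rm avg}$. This gives $\sum_ii\tau_i^2\le n^2\tau_{\rm avg}^2$. Finally,
$$\sum_ii\tau_i^2=\sum_i\frac{(i\tau_i)^2}{i}\le n^2\tau_{\rm weak}^2(1+\ln n).\qquad∎$$

Three comparisons follow.

- **Against the previous bound.** If $\varepsilon\le L\Delta$, every term of (7) is at most a term of (2). So (7) is never worse than (2), up to an absolute constant.
- **Against the lower bound.** If $\varepsilon\le\sigma^2/n^2$, then
$$\frac{\sigma^2\tau_{\rm noise}}{n\varepsilon}\ge n\tau_{\rm noise}\ge\tau_{\rm avg}\ge\tau_{\rm drift}.$$
So (7) and (8) agree up to an absolute constant.
- **At high accuracy.** If also $\varepsilon\le cL\Delta/n$, the additive terms are dominated, because $\tau_{\max}\le n\tau_{\rm avg}$ and $\tau_{\rm avg}\le n\tau_{\rm noise}$. The optimal number of iterations for zero-respecting algorithms is then
$$\Theta\left(\frac{L\Delta\sigma^2}{n^3\varepsilon^2}\Big(\sum_{i=1}^ni^{1/3}\tau_i^{2/3}\Big)^{3/2}\right).$$
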